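\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{openquestion}{Open question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Optimal concentration regions for empirical barycenters in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
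\maketitle

\begin{abstract}
Brunel and Serres extended the inequalities of Hoeffding and Bernstein to barycenters in metric spaces of non-positive curvature. Their bounds, like later ones, summarize the distribution by a few variance parameters and can be far from sharp. In this work, we determine the smallest high probability region of the empirical barycenter, for every sub-Gaussian distribution $\mu$ on every separable space of this kind. For $n$ observations and confidence $1-\delta$, it is the set of barycenters of the measures whose entropy relative to $\mu$ is at most $\log(1/\delta)/n$. The upper and lower bounds are non-asymptotic and dimension-free. They match up to a factor arbitrarily close to one in the entropy and a displacement of order $n^{-1/2}$. Below that scale, we show that all Lipschitz functions of empirical and inductive barycenters concentrate according to a directional variance, up to a remainder of optimal order $n^{-3/4}$. The first result also holds in $\mathrm{CAT}(\kappa)$ balls of radius less than $\pi/(2\sqrt\kappa)$.
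\end{abstract}

\section{Introduction}

Covariance matrices, phylogenetic trees and shapes are examples of data that have no natural linear structure. They are averaged by means of barycenters, and one would like to know how accurate such an average is at a given sample size. For real random variables, Chernoff's bound settles this question: it has the correct exponent for each distribution, and the inequalities of Hoeffding and Bernstein are relaxations of it. Our main goal is to obtain a bound with the same property for barycenters.

A complete geodesic space $(M,d)$ is non-positively curved (NPC) if every constant speed geodesic $\gamma:[0,1]\to M$ and every $z\in M$ satisfy
\begin{equation}\label{eq:npc}
d(z,\gamma(s))^2\le(1-s)d(z,\gamma(0))^2+s\,d(z,\gamma(1))^2-s(1-s)d(\gamma(0),\gamma(1))^2,\qquad s\in[0,1].
\end{equation}
The geodesic $\gamma_{x,y}$ from $x$ to $y$ is then unique. Hilbert spaces, Cartan--Hadamard manifolds and complete metric trees are NPC \cite{Stu}. For a probability measure $\nu$ with two moments, the function $F_\nu(z)=\int d(x,z)^2\diff\nu(x)$ has a unique minimizer $B(\nu)$, the barycenter of $\nu$. Its minimum $\var(\nu)$ is the variance of $\nu$. We write $B_n(x_1,\ldots,x_n)$ for the barycenter of $n^{-1}\sum_i\delta_{x_i}$. The inductive barycenter $\tilde B_n(x_1,\ldots,x_n)$ is the last term of the sequence $s_1=x_1$, $s_i=\gamma_{s_{i-1},x_i}(1/i)$.

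Let $X_1,\ldots,X_n$ be i.i.d.\ with law $\mu$, barycenter $b^*$ and variance $\sigma^2$. Let $\hat b_n=B_n(X_1,\ldots,X_n)$, and let $T_n$ be either $\hat b_n$ or the inductive barycenter of the sample. Fix $\delta\in(0,1)$ and put $t=\log(1/\delta)$. The main theorem of Brunel and Serres \cite{BS1} states that $T_n$ is $K^2/n$-sub-Gaussian when $\mu$ is $K^2$-sub-Gaussian. Thus each $1$-Lipschitz function $f$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
f(T_n)\le\E f(T_n)+K\sqrt{2t/n}.
\end{equation}
For bounded data, they also prove a Bernstein inequality in which $\sigma$ takes the place of $K$.

Most later progress concerns the expected error and the range of admissible spaces. The bound $\E\,d(T_n,b^*)^2\le\sigma^2/n$ is due to Sturm \cite{Stu} for the inductive barycenter, and to Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} for $\hat b_n$ under a lower curvature bound. That assumption was removed at the cost of a constant in \cite{Esc,BS2}, and at no cost by Boukhateb, Brunel and Stromme \cite[Theorem 5.1]{BBS}. Positive curvature is treated in \cite{BS2,BBS,Sch}, and dependent data in \cite{RS}. The high probability bounds of \cite{BBS,Sch} for $\hat b_n$ rest on bounded differences, so their deviation term has the form \eqref{eq:old}. Bartl, Lugosi, Oliveira and Rico \cite{BLOR} bound $d(\hat b_n,b^*)$ with a directional variance in the deviation term, up to constants and under a lower curvature bound; see also \cite{BS2} for manifolds. Exact exponents are known as $n\to\infty$, through large deviation principles such as \cite{JS}. Csisz\'ar's finite sample form of Sanov's theorem \cite{Csi} needs a convex set of measures, which $\{\nu:d(B(\nu),b^*)\ge r\}$ usually is not.

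We improve on these results in two ways. Let $H$ denote relative entropy and set
\begin{equation}\label{eq:region}
\cB(r)=\{B(\nu):H(\nu|\mu)\le r\},\qquad \bar\sigma(r)^2=\sup\{\var(\nu):H(\nu|\mu)\le r\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, shows that for every $\eta\in(0,1)$, with probability at least $1-\delta$,
\[
d\Big(\hat b_n,\ \cB\Big(\frac{t}{(1-\eta)n}\Big)\Big)\le\frac{7\bar\sigma(t/n)}{\eta\sqrt n}.
\]
Theorem~\ref{thm:converse} shows that no essentially smaller region has this property, whatever $\mu$ is. The set $\cB(r)$ lies in the ball of radius $K\sqrt{2r}$ about $b^*$, which is the region suggested by \eqref{eq:old}. Curvature can make it smaller by an arbitrary factor, or reduce it to a point.

This result is silent about fluctuations smaller than $\sigma/\sqrt n$, and these are the subject of Theorem~\ref{thm:fluct}. Under the hypotheses of \cite{BS1}, and for both barycenters, it replaces $K$ in \eqref{eq:old} by a directional standard deviation $v\le\min(K,\sigma)$, up to a remainder of order $n^{-3/4}$. Neither result assumes finite dimension, smoothness or a lower curvature bound.

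Section~\ref{sec:tools} collects the geometric and entropic tools. Section~\ref{sec:main} identifies the optimal region. Section~\ref{sec:fluct} studies fluctuations around the mean, for observations that may have different laws. Section~\ref{sec:cat} deals with positive curvature. Throughout, $M$ is separable, and it is NPC except in Section~\ref{sec:cat}. We write $|a|_p$ for the $\ell^p$ norm of $a\in\R^n$, $\|\cdot\|_p$ for $L^p$ norms, and $W_p$ for Wasserstein distances.

\section{Linear forms and relative entropy in NPC spaces}\label{sec:tools}

\subsection{Linear forms}

We use the variance inequality and the contraction property \cite[Proposition 4.4 and Theorem 6.3]{Stu}:
\begin{equation}\label{eq:vi}
F_\nu(z)\ge\var(\nu)+d(z,B(\nu))^2,\qquad d(B(\nu),B(\nu'))\le W_1(\nu,\nu').
\end{equation}
In particular, $B_n$ is $(1/n)$-Lipschitz in each argument. So is $\tilde B_n$ \cite[Lemma 3.1]{Fun}. Following Berg and Nikolaev \cite{BN}, put
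\[
Q(p,q;x,y)=\tfrac12\big(d(y,p)^2-d(y,q)^2-d(x,p)^2+d(x,q)^2\big),
\]
which equals $\langle q-p,y-x\rangle$ in a Hilbert space. We have
\begin{equation}\label{eq:quad}
Q(p,q;x,y)=Q(p,z;x,y)+Q(z,q;x,y),\qquad |Q(p,q;x,y)|\le d(p,q)\,d(x,y),
\end{equation}
the second relation being Reshetnyak's quadruple inequality \cite[Proposition 2.4]{Stu}. By a \emph{linear form} we mean a function
\[
\ell_{p,q}(x)=\frac{d(x,p)^2-d(x,q)^2}{2d(p,q)},\qquad p\ne q.
\]
Since $Q(p,q;x,y)=d(p,q)(\ell_{p,q}(y)-\ell_{p,q}(x))$, linear forms are $1$-Lipschitz.

\begin{definition}
As in \cite{BS1}, a random point $X$ is \emph{$K^2$-sub-Gaussian} ($K>0$) if $\E e^{\lambda(f(X)-\E f(X))}\le e^{\lambda^2K^2/2}$ for all $\lambda\in\R$ and all $1$-Lipschitz $f$. It is \emph{directionally $k^2$-sub-Gaussian} if this holds, with $k$ in place of $K$, for all linear forms $f$. Its \emph{directional variance} is $v^2=\sup_{p\ne q}\var(\ell_{p,q}(X))$.
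\end{definition}

The best constants satisfy $v\le k\le K$, and $v\le\sigma$. In a Hilbert space, $k$ is the usual sub-Gaussian constant and $v^2$ is the largest eigenvalue of the covariance operator, whose trace is $\sigma^2$.

\subsection{Relative entropy}

The following standard facts can be found in \cite[Chapters 2 and 4]{BLM}. The entropy $H=H(\nu|\mu)=\int\log\frac{\diff\nu}{\diff\mu}\diff\nu$ satisfies
\begin{equation}\label{eq:dv}
\int g\diff\nu\le H+\log\int e^g\diff\mu,
\end{equation}
with equality if $g$ is bounded and $\diff\nu\propto e^g\diff\mu$. Applying this to $\lambda g$ and optimizing in $\lambda$ gives
\begin{equation}\label{eq:drift}
\int g\diff(\nu-\mu)\le k\sqrt{2H},\qquad\text{respectively}\qquad \int g\diff(\nu-\mu)\le v\sqrt{2H}+\frac{DH}{3},
\end{equation}
if under $\mu$ the function $g$ is $k^2$-sub-Gaussian, respectively has variance at most $v^2$ and oscillation at most $D$. If $(Y_1,\ldots,Y_n)$ has law $\rho$ and $\nu_i$ is the conditional law of $Y_i$ given $Y_1,\ldots,Y_{i-1}$, the chain rule reads
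\begin{equation}\label{eq:chain}
H(\rho\,|\,\mu_1\otimes\cdots\otimes\mu_n)=\sum_{i=1}^n\E H(\nu_i|\mu_i).
\end{equation}
The next lemma shows that the objects in \eqref{eq:region} are well defined, and bounds $\bar\sigma$.

\begin{lemma}\label{lem:sigma}
If $\mu$ is $K^2$-sub-Gaussian, every $\nu$ with $H(\nu|\mu)<\infty$ has two moments, and $\bar\sigma(r)\le\sigma+2K\sqrt{r+1/2}$. If the support of $\mu$ has diameter at most $D$, then $\bar\sigma(r)\le\min(D,\sigma+D\sqrt{r/2})$.
\end{lemma}

\begin{proof}
Let $\xi=d(\cdot,b^*)-\int d(\cdot,b^*)\diff\mu$. Integrating the sub-Gaussian bound for $\xi$ over $\lambda\sim\mathcal N(0,1/(2K^2))$ gives $\int e^{\xi^2/(4K^2)}\diff\mu\le\sqrt2$. If $H(\nu|\mu)\le r$, then \eqref{eq:dv} yields $\int\xi^2\diff\nu\le4K^2(r+1/2)$, and Minkowski's inequality proves the first claim. In the bounded case, $g=d(\cdot,b^*)^2$ lies in $[0,D^2]$ on the support, by \eqref{eq:vi}. So its variance is at most $D^2\sigma^2$, and \eqref{eq:drift} gives $\int g\diff\nu\le\sigma^2+\sigma D\sqrt{2r}+D^2r/3\le(\sigma+D\sqrt{r/2})^2$.
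\end{proof}

\section{Optimal concentration of empirical barycenters in NPC spaces}\label{sec:main}

\subsection{Barycenters of exchangeable sequences}

As in \cite{Csi,DE}, we will condition the sample on a deviation event and split the entropy by the chain rule. The conditioned sample is dependent, but it remains exchangeable. The key fact is that its barycenter is then close to the barycenters of most of its conditional laws. This is in the spirit of finite de Finetti theorems such as \cite{GK}, but the error involves neither the entropy nor the dimension. The first step of the proof is the replace-one argument of \cite{BE,Esc}.

\begin{proposition}\label{prop:exch}
Let $Y=(Y_1,\ldots,Y_n)$ be exchangeable with two moments, and let $\nu_i$ be the conditional law of $Y_i$ given $Y_1,\ldots,Y_{i-1}$. Let $\theta$ be either $2\var(\nu_1)^{1/2}$ or the diameter of the support of $\nu_1$. Then
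\[
\frac1n\sum_{i=1}^n\E\,d\big(B(\nu_i),B_n(Y)\big)\le\frac{7\theta}{2\sqrt n}.
\]
\end{proposition}

\begin{proof}
Any two random points $U,U'$ with law $\nu_1$ satisfy $\E\,d(U,U')^2\le\theta^2$. By the contraction property and the product coupling, $\E\,d(B(\nu_1),B_n(Y))\le\theta$. This settles the case $n=1$, so let $n\ge2$. Set
\[
b_j=B_j(Y_1,\ldots,Y_j),\qquad m_j=\E\,d(Y_1,b_j)^2\quad(j\le n),\qquad r_j=\E\,d(Y_{j+1},b_j)^2\quad(j<n).
\]
By exchangeability, $\E\,d(Y_i,b_j)^2$ equals $m_j$ for $i\le j$ and $r_j$ for $i>j$.

\emph{Step 1.} Let $b_j'=B_j(Y_{j+1},Y_2,\ldots,Y_j)$. Swapping $Y_1$ and $Y_{j+1}$ swaps $b_j$ and $b_j'$, and $d(b_j,b_j')\le d(Y_1,Y_{j+1})/j$. Hence, by \eqref{eq:quad},
\begin{equation}\label{eq:step1}
r_j-m_j=\E\,Q(b_j,b_j';Y_1,Y_{j+1})\le\theta^2/j.
\end{equation}

\emph{Step 2.} Let $i<j\le n$. Apply the variance inequality to the first $i$ points at $z=b_j$, and to the first $j$ points at $z=b_i$. Taking expectations and using \eqref{eq:step1},
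\[
m_i+\E\,d(b_i,b_j)^2\le m_j,\qquad m_j+\E\,d(b_i,b_j)^2\le\frac ijm_i+\Big(1-\frac ij\Big)r_i\le m_i+\theta^2\Big(\frac1i-\frac1j\Big).
\]
It follows that
\begin{equation}\label{eq:step2}
0\le m_j-m_i\le\theta^2\Big(\frac1i-\frac1j\Big),\qquad \E\,d(b_i,b_j)^2\le\frac{\theta^2}{2i}.
\end{equation}

\emph{Step 3.} Fix $1\le j<n$. Let $\beta=B(\nu_{j+1})$ and $c=B_{n-j}(Y_{j+1},\ldots,Y_n)$. Both $\beta$ and $b_j$ are functions of $Y_1,\ldots,Y_j$. So the variance inequality for $\nu_{j+1}$ at $z=b_j$ gives
\[
\E\,d(Y_{j+1},\beta)^2+\E\,d(\beta,b_j)^2\le r_j.
\]
The pairs $(\beta,Y_i)$, $i>j$, all have the same law. So the variance inequality for the last $n-j$ points at $z=\beta$ gives
\[
m_{n-j}+\E\,d(\beta,c)^2\le\E\,d(Y_{j+1},\beta)^2.
\]
Add the two inequalities and use \eqref{eq:step1} and \eqref{eq:step2}:
\[
\E\,d(\beta,b_j)^2+\E\,d(\beta,c)^2\le r_j-m_{n-j}\le\frac{\theta^2}j+m_j-m_{n-j}\le\frac{\theta^2}{\min(j,n-j)}.
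\]

\emph{Step 4.} The pair $(c,b_n)$ has the law of $(b_{n-j},b_n)$. Averaging the triangle inequalities through $b_j$ and through $c$, we obtain
\[
\E\,d(B(\nu_{j+1}),b_n)\le\frac{\theta}{\sqrt{2\min(j,n-j)}}+\frac{\theta}{2\sqrt2}\Big(\frac1{\sqrt j}+\frac1{\sqrt{n-j}}\Big).
\]
Since $\sum_{1\le j\le x}j^{-1/2}\le2\sqrt x-1$ for $x\ge1$, the sum over $1\le j<n$ is at most $\theta(2\sqrt n-\sqrt2)+\theta\sqrt{2n}$. Together with the term for $\nu_1$, the total is at most $(2+\sqrt2)\theta\sqrt n\le\frac72\theta\sqrt n$.
\end{proof}

\subsection{A concentration inequality with the exact exponent}

In this subsection and the next, $X_1,\ldots,X_n$ are i.i.d.\ with a sub-Gaussian law $\mu$, and
\[
e_n=\frac{7\bar\sigma(t/n)}{\sqrt n},\qquad t=\log(1/\delta).
\]
Our main theorem turns any deterministic bound on the sensitivity of $B$ near $\mu$ into a tail bound.

\begin{theorem}\label{thm:main}
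Let $n\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $f:M\to\R$ be $1$-Lipschitz and $\varphi:[0,\infty)\to\R$ be concave and non-decreasing. Assume that $f(B(\nu))\le\varphi(H(\nu|\mu))$ whenever $H(\nu|\mu)<\infty$. Then, with probability at least $1-\delta$,
\[
f(\hat b_n)\le\varphi(t/n)+e_n.
\]
\item For every $\eta\in(0,1)$, with probability at least $1-\delta$,
\[
d\Big(\hat b_n,\ \cB\Big(\frac{t}{(1-\eta)n}\Big)\Big)\le\frac{e_n}\eta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A=\{x\in M^n:f(B_n(x))>\varphi(t/n)+e_n\}$ and suppose that $\mu^{\otimes n}(A)>\delta$. Let $Y$ have law $\mu^{\otimes n}(\,\cdot\,|A)$. It has two moments, and it is exchangeable because $A$ is invariant under permutations. By \eqref{eq:chain},
\[
\sum_{i=1}^n\E H(\nu_i|\mu)=-\log\mu^{\otimes n}(A)\le t.
\]
Since $\E\nu_i=\nu_1$ and entropy is convex, every term of this sum is at least $H(\nu_1|\mu)$. Thus $H(\nu_1|\mu)\le t/n$ and $\var(\nu_1)\le\bar\sigma(t/n)^2$. Proposition~\ref{prop:exch} and Jensen's inequality give
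\[
\E f(B_n(Y))\le\frac1n\sum_{i=1}^n\E f(B(\nu_i))+e_n\le\frac1n\sum_{i=1}^n\E\,\varphi(H(\nu_i|\mu))+e_n\le\varphi(t/n)+e_n.
\]
This is impossible, since $Y\in A$ almost surely.

(ii) Let $r=t/((1-\eta)n)$ and $\varepsilon>e_n/\eta$. Part (i) applies to $f=\min(\varepsilon,d(\cdot,\cB(r)))$ and $\varphi(u)=\varepsilon u/r$. With probability at least $1-\delta$, it gives $f(\hat b_n)\le(1-\eta)\varepsilon+e_n<\varepsilon$, that is, $d(\hat b_n,\cB(r))<\varepsilon$. Let $\varepsilon$ decrease to $e_n/\eta$.
\end{proof}

Conversely, every high probability region nearly contains the one we have found. The proof is the classical change of measure. It uses the bound \cite[Theorem 5.1]{BBS}
\begin{equation}\label{eq:mse}
\int d(B_n(x),B(\nu))^2\diff\nu^{\otimes n}(x)\le\var(\nu)/n.
\end{equation}

\begin{theorem}\label{thm:converse}
Let $S\subseteq M$ be a Borel set with $P(\hat b_n\in S)\ge1-\delta$. Let $\eta\in(0,1)$ satisfy $(1-\eta)t\ge\log2$. Then
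\[
d(x,S)\le\frac{\bar\sigma(t/n)}{\sqrt{\eta n}}\qquad\text{for all }x\in\cB\Big(\frac{(1-\eta)t-\log2}{n}\Big).
\]
\end{theorem}

\begin{proof}
Suppose that the inequality fails at $x=B(\nu)$, where $nH(\nu|\mu)\le(1-\eta)t-\log2$. Let $A=B_n^{-1}(M\setminus S)$. Then $\mu^{\otimes n}(A)\le e^{-t}$, while $\nu^{\otimes n}(A)>1-\eta$ by \eqref{eq:mse} and Markov's inequality. Applying \eqref{eq:dv} to $t\mathbf 1_A$ gives $(1-\eta)t<nH(\nu|\mu)+\log2$, a contradiction.
\end{proof}

For bounded data, the same argument computes the Laplace transforms that are bounded from above in \cite{BS1}. Formulas of this type are known as mean-field approximations in the theory of nonlinear large deviations \cite{CD,Eld}.

\begin{corollary}\label{cor:laplace}
If the support of $\mu$ has diameter at most $D$, then for all $1$-Lipschitz $f$ and all $\lambda\ge0$,
\[
\Big|\log\E e^{\lambda f(\hat b_n)}-\sup_\nu\big\{\lambda f(B(\nu))-nH(\nu|\mu)\big\}\Big|\le\frac{7\lambda D}{2\sqrt n}.
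\]
\end{corollary}

\begin{proof}
Let $Y$ have density proportional to $e^{\lambda f\circ B_n}$ with respect to $\mu^{\otimes n}$. It is exchangeable. By the equality case of \eqref{eq:dv}, the chain rule and Proposition~\ref{prop:exch},
\[
\log\E e^{\lambda f(\hat b_n)}\le\frac1n\sum_{i=1}^n\E\big[\lambda f(B(\nu_i))-nH(\nu_i|\mu)\big]+\frac{7\lambda D}{2\sqrt n}.
\]
This is the upper bound. For the lower bound, apply \eqref{eq:dv} to $\lambda f\circ B_n$ and $\nu^{\otimes n}$, and use \eqref{eq:mse} with $\var(\nu)\le D^2$.
\end{proof}

The order of this error is optimal. For random signs in $\R$ and $f=|\cdot|$, the logarithm is at least $\lambda\E|\hat b_n|$, which is of order $\lambda/\sqrt n$. The supremum is at most $\lambda^2/(2n)$, which is negligible as $\lambda\to0$.

\subsection{Bernstein inequality: The gain due to curvature}

To make Theorem~\ref{thm:main} explicit, let $a\ge0$ and $\omega\ge1$ be such that
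\begin{equation}\label{eq:growth}
F_\mu(x)-F_\mu(b^*)\ge2a\,d(x,b^*)+(2\omega-1)d(x,b^*)^2,\qquad x\in M.
\end{equation}
By \eqref{eq:vi}, the Euclidean values $a=0$, $\omega=1$ are always admissible. Let $v_*^2=\sup_{q\ne b^*}\var(\ell_{b^*,q}(X_1))\le v^2$.

\begin{corollary}\label{cor:bernstein}
Assume \eqref{eq:growth} and that the support of $\mu$ has diameter at most $D$. Each of the following holds with probability at least $1-\delta$:
\[
d(\hat b_n,b^*)\le e_n+\frac1\omega\Big(v_*\sqrt{\frac{2t}n}+\frac{Dt}{3n}\Big),\qquad
d(\hat b_n,b^*)\le2e_n+\frac1\omega\Big(2v_*\sqrt{\frac tn}+\frac{2Dt}{3n}-a\Big)_+.
\]
\end{corollary}

\begin{proof}
Let $x=B(\nu)\ne b^*$. Add \eqref{eq:growth} to $F_\nu(b^*)-F_\nu(x)\ge d(x,b^*)^2$, divide by $2d(x,b^*)$ and use \eqref{eq:drift}:
\[
a+\omega\,d(x,b^*)\le\int\ell_{b^*,x}\diff(\nu-\mu)\le v_*\sqrt{2H(\nu|\mu)}+DH(\nu|\mu)/3.
\]
Now apply part (i) of Theorem~\ref{thm:main} to $f=d(\cdot,b^*)$, and part (ii) with $\eta=1/2$.
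\end{proof}

If $a>0$, the second bound is $O(D/\sqrt n)$ even for $\delta$ exponentially small in $n$, where \eqref{eq:old} only gives a constant. This is the sticky case. For example, $a=1/3$ for the uniform law on the leaves of a tripod with unit edges.

\begin{remark}
Let $\mu$ be compactly supported in a Cartan--Hadamard manifold. Let $\Sigma$ be the covariance of $\mathrm{Log}_{b^*}X_1$ and $J$ the Hessian of $F_\mu/2$ at $b^*$. By Pinsker's inequality, $d(B(\nu),b^*)$ and the difference between the Hessians of $F_\nu$ and $F_\mu$ are $O(H(\nu|\mu)^{1/2})$. Expanding $\nabla F_\nu(B(\nu))=0$ at $b^*$ therefore gives
\[
\mathrm{Log}_{b^*}B(\nu)=J^{-1}\int\mathrm{Log}_{b^*}\diff(\nu-\mu)+O(H(\nu|\mu)).
\]
By \eqref{eq:drift} and Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
d(\hat b_n,b^*)\le e_n+\|J^{-1}\Sigma J^{-1}\|_{\rm op}^{1/2}\sqrt{2t/n}+Ct/n,
\]
where $C$ depends on $M$ and $\mu$. The matrix $J^{-1}\Sigma J^{-1}$ is the covariance in the central limit theorem. For the uniform law on a sphere of radius $R$ in hyperbolic space of dimension $p\ge2$, we have $\Sigma=(R^2/p)I$ and $J=(1/p+(1-1/p)R\coth R)I$. The constant is then at most $2/\sqrt p$ for every $R$, while $v$, $K$ and $\sigma$ are at least $R/\sqrt p$.
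\end{remark}

\section{Fluctuations around the mean for non-identically distributed variables}\label{sec:fluct}

We now look at scales smaller than $e_n$. The observations are independent with arbitrary laws, and $T$ denotes either $B_n$ or $\tilde B_n$. For the norm of a sum of bounded vectors, fluctuations governed by a directional variance are the content of the inequalities of Talagrand and Bousquet \cite[Chapter 12]{BLM}. Here there is no sum and no supremum of linear functions, and we use Marton's coupling method \cite{Mar}.

\subsection{Barycenters of coupled samples}

The Lipschitz property bounds $n\,d(T(X),T(Y))$ by $\sum_id(X_i,Y_i)$. We show that only the directional drifts add up in this way, while the rest adds up in squares.

\begin{proposition}\label{prop:coupling}
Let $(X_i,Y_i)_{i\le n}$ have two moments and be adapted to a filtration $(\cF_i)$, with $X_i$ independent of $\cF_{i-1}$. Let $\Delta_i\ge0$ be $\cF_{i-1}$-measurable and such that, almost surely, $\E[\ell(Y_i)-\ell(X_i)|\cF_{i-1}]\le\Delta_i$ for all linear forms $\ell$. Put $R_i(x)=\E\,d(x,X_i)$ and
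\[
c_i=\begin{cases}\E\,d(X_i,Y_i)^2&\text{if }T=\tilde B_n,\\ \E\,d(X_i,Y_i)^2+4\E[d(X_i,Y_i)R_i(X_i)]&\text{if }T=B_n.\end{cases}
\]
Then $n\|d(T(X),T(Y))\|_2\le\sum_i\|\Delta_i\|_2+\big(\sum_ic_i\big)^{1/2}$.
\end{proposition}

\begin{proof}
In each case we construct $Z_i\ge0$ with $Z_0=0$, $Z_n\ge n\,d(T(X),T(Y))$ and
\begin{equation}\label{eq:rec}
\|Z_i\|_2^2\le\|Z_{i-1}\|_2^2+2\|Z_{i-1}\|_2\|\Delta_i\|_2+c_i.
\end{equation}
This suffices. Indeed, let $A_i=\sum_{j\le i}\|\Delta_j\|_2$ and $C_i=\sum_{j\le i}c_j$. If $\|Z_{i-1}\|_2\le A_{i-1}+\sqrt{C_{i-1}}$, then $\|Z_i\|_2^2\le(A_i+\sqrt{C_{i-1}})^2+c_i\le(A_i+\sqrt{C_i})^2$.

\emph{Inductive barycenter.} Applying \eqref{eq:npc} along both geodesics gives
\[
d(\gamma_{p,x}(s),\gamma_{q,y}(s))^2\le(1-s)^2d(p,q)^2+2s(1-s)Q(p,q;x,y)+s^2d(x,y)^2.
\]
Let $p_i,q_i$ be the inductive barycenters of the first $i$ terms of $X$ and of $Y$, and let $Z_i=i\,d(p_i,q_i)$. Then $\E Z_1^2=c_1$ and, for $i\ge2$,
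\[
Z_i^2\le Z_{i-1}^2+2(i-1)Q(p_{i-1},q_{i-1};X_i,Y_i)+d(X_i,Y_i)^2.
\]
Given $\cF_{i-1}$, the middle term has expectation at most $2Z_{i-1}\Delta_i$. This proves \eqref{eq:rec}.

\emph{Empirical barycenter.} Let $b_i$ minimize $G_i(z)=\sum_{j\le i}d(Y_j,z)^2+\sum_{j>i}d(X_j,z)^2$, so that $b_0=B_n(X)$ and $b_n=B_n(Y)$. Define $Z_i^2=n(G_i(b_0)-G_i(b_i))$. By \eqref{eq:vi}, $Z_i\ge n\,d(b_0,b_i)$. With $u=d(b_{i-1},b_i)$, relations \eqref{eq:vi} and \eqref{eq:quad} give
\begin{align*}
Z_i^2&=n\big(G_{i-1}(b_0)-G_{i-1}(b_i)\big)+2nQ(b_0,b_i;X_i,Y_i)\\
&\le Z_{i-1}^2-n^2u^2+2nQ(b_0,b_{i-1};X_i,Y_i)+2nu\,d(X_i,Y_i)\\
&\le Z_{i-1}^2+2nQ(b_0,b_{i-1};X_i,Y_i)+d(X_i,Y_i)^2.
\end{align*}
The points $b_0$ and $b_{i-1}$ depend on $X_i$. Let $X_i'$ be a copy of $X_i$ independent of $\cF_n$, and let $p,q$ be the points $b_0,b_{i-1}$ recomputed with $X_i'$ in place of $X_i$. Each point moves by at most $d(X_i,X_i')/n$, so by \eqref{eq:quad},
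\[
2nQ(b_0,b_{i-1};X_i,Y_i)\le2nQ(p,q;X_i,Y_i)+4d(X_i,Y_i)d(X_i,X_i').
\]
The last term has expectation $4\E[d(X_i,Y_i)R_i(X_i)]$. The vector $V=(X_i',X_{i+1},\ldots,X_n)$ is independent of $\cF_i$, and $(p,q)$ is determined by $\cF_{i-1}$ and $V$. Therefore
\[
\E[Q(p,q;X_i,Y_i)\,|\,\cF_{i-1},V]\le d(p,q)\Delta_i.
\]
Finally, $V$ and $(X_i,\ldots,X_n)$ have the same law and are both independent of $\cF_{i-1}$. So $(p,q)$ has the law of $(b_0,b_{i-1})$, and $n\|d(p,q)\|_2\le\|Z_{i-1}\|_2$. The Cauchy--Schwarz inequality gives \eqref{eq:rec}.
\end{proof}

Next we build one step of the coupling. Part (iii) below is a variant of the transport inequalities of Bolley and Villani \cite{BV}. Its bound on the quadratic cost depends on $\mu$ only through $K$.

\begin{lemma}\label{lem:step}
Let $\mu$ be $K^2$-sub-Gaussian, with variance $\sigma^2$ and directional variance $v^2$. Let $s=\sqrt{2H(\nu|\mu)}<\infty$ and $R(x)=\int d(x,\cdot)\diff\mu$. There are random points $X\sim\mu$, $Y\sim\nu$ and $U\in\{X,Y\}$ such that:
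\begin{enumerate}[(i)]
\item $P(X\ne Y)\le s/2$ and $P(U\ne Y)\le s^2/6$;
\item $\E[\ell(U)-\ell(X)]\le vs$ for all linear forms $\ell$;
\item $\E\,d(X,Y)^2\le K^2(8s^2+12s)$, \ $\E[d(X,Y)R(X)]\le9K(K+\sigma)s$, \ and \ $\E\,d(U,Y)\le2.3Ks^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\nu\ne\mu$, the other case being trivial. Write $\nu=(1+g)\mu$ and $h(u)=(1+u)\log(1+u)-u$, so that $s^2=\int2h(g)\diff\mu$. We use the elementary inequalities $u^2\le2h(u)$ on $[-1,0]$ and
\[
\frac{u^2}{1+u}\le u\log(1+u)\le2h(u)\le u^2,\qquad u\le\sqrt{2h(u)}+\frac{h(u)}3\qquad(u\ge0).
\]
The last one is the Legendre dual of $e^\lambda-1-\lambda\le\lambda^2/(2(1-\lambda/3))$, $0\le\lambda<3$.

Let $\varepsilon=\int g_+\diff\mu=\int g_-\diff\mu$ and $\nu_\pm=g_\pm\mu/\varepsilon$. With probability $1-\varepsilon$, draw $X=Y=U$ from $(1-g_-)\mu/(1-\varepsilon)$. Otherwise, draw $(X,Y)$ from a $W_2$-optimal coupling of $\nu_-$ and $\nu_+$. In that case, set $U=Y$ with probability $\sqrt{2h(g(Y))}/g(Y)$, and $U=X$ otherwise.

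Pinsker's inequality gives $\varepsilon\le s/2$. Also $P(U\ne Y)=\int(g_+-\sqrt{2h(g_+)})\diff\mu\le s^2/6$, which proves (i). The law of $U$ is $(1+\tilde g)\mu$, where $\tilde g=\sqrt{2h(g)}$ on $\{g>0\}$ and $g\le\tilde g\le0$ elsewhere. Thus $\int\tilde g^2\diff\mu\le s^2$, and (ii) follows from the Cauchy--Schwarz inequality.

For (iii), let $A,A'$ be Borel sets at distance at least $\rho$. The sub-Gaussian bounds for $\pm d(\cdot,A)$ give $\mu(A)\mu(A')e^{\lambda\rho}\le e^{\lambda^2K^2}$ for $\lambda\ge0$. Hence $\mu(A)\mu(A')\le e^{-\rho^2/(4K^2)}$. Now let $\xi,\zeta$ be bounded continuous functions with $\xi(y)+\zeta(x)\le d(x,y)^2/(8K^2)$ for all $x,y$. Then
\[
\mu(\xi\ge a)\,\mu(\zeta\ge b)\le e^{-2(a+b)},\qquad a,b\in\R.
\]
In other words, $N_\xi N_\zeta\le1$, where $N_\xi=\sup_ae^{2a}\mu(\xi\ge a)$. Since $\int e^\xi\diff\mu\le\int_0^\infty\min(1,N_\xi/z^2)\diff z=2\sqrt{N_\xi}$, we obtain $\int e^\xi\diff\mu\int e^\zeta\diff\mu\le4$. By \eqref{eq:dv} and Kantorovich duality \cite[Theorem 5.10]{Vil},
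\[
W_2(\nu_-,\nu_+)^2\le8K^2\big(H(\nu_-|\mu)+H(\nu_+|\mu)+\log4\big).
\]
Multiply by $\varepsilon$ and put $u=|g|$, so that $\int u\diff\mu=2\varepsilon$ and $h(u)\le h(g)$. This gives
\begin{align*}
\frac{\E\,d(X,Y)^2}{8K^2}\le\int u\log\frac{2u}\varepsilon\diff\mu
&=\int u\log(1+u)\diff\mu+\int u\log\frac{2u}{\varepsilon(1+u)}\diff\mu\\
&\le s^2+2\varepsilon\log\frac{s^2}{\varepsilon^2}\le s^2+\frac{4s}e,
\end{align*}
where we applied Jensen's inequality to the probability measure $u\mu/(2\varepsilon)$. The first bound follows.

The function $R$ is $1$-Lipschitz with mean at most $2\sigma$. Integrating its sub-Gaussian tails gives $\|R(X)\|_4\le2(\sigma+K)$. Since $\int g_-^2\diff\mu\le\min(1,s^2)$, we have
\[
\E[R(X)^2\mathbf 1_{X\ne Y}]=\int R^2g_-\diff\mu\le4(\sigma+K)^2\min(1,s).
\]
The two remaining bounds follow from the first one and the Cauchy--Schwarz inequality, because $(8s^2+12s)\min(1,s)\le20s^2$ and $(8s^2+12s)\min(1,s^2/6)\le(8/\sqrt6+2)s^3$.
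\end{proof}

\subsection{Concentration with directional constants}

\begin{theorem}\label{thm:fluct}
Let $X_1,\ldots,X_n$ be independent. Assume that $X_i$ is $K_i^2$-sub-Gaussian and directionally $k_i^2$-sub-Gaussian, with variance $\sigma_i^2$ and directional variance $v_i^2$. If $T_n$ is their inductive barycenter, set $w_i=K_i$ and $c=1$. If $T_n=\hat b_n$, set $w_i=\sqrt{K_i(K_i+\sigma_i)}$ and $c=\sqrt5$. Let $f$ be $1$-Lipschitz and $t=\log(1/\delta)\ge1$. Then $f(T_n)\le\E f(T_n)+\Gamma/n$ with probability at least $1-\delta$, for each of the following values of $\Gamma$:
\begin{enumerate}[(i)]
\item $\Gamma=|k|_2\sqrt{2t}+9|w|_4\,t^{1/4}+4|K|_\infty\sqrt t$;
\item $\Gamma=|v|_2\sqrt{2t}+17|w|_4\,t^{3/4}$;
\item $\Gamma=|v|_2\sqrt{2t}+Dt/3+cD(nt/2)^{1/4}$, if the support of each $X_i$ has diameter at most $D$.
\end{enumerate}
\end{theorem}

The main theorem of \cite{BS1} corresponds to $\Gamma=|K|_2\sqrt{2t}$. For i.i.d.\ data, (ii) reads
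\[
f(T_n)\le\E f(T_n)+v_1\sqrt{2t/n}+17w_1(t/n)^{3/4}.
\]
For $f=d(\cdot,b^*)$, the first term is at most $\sigma/\sqrt n$, so the bias term keeps its optimal constant.

\begin{proof}
Let $\mu_i$ be the law of $X_i$. Suppose that $A=\{x:f(T(x))>\E f(T_n)+\Gamma/n\}$ has probability greater than $\delta$, and let $\rho$ be $\mu_1\otimes\cdots\otimes\mu_n$ conditioned on $A$. Construct triples $(X_i,U_i,Y_i)$ one after another, and let $(\cF_i)$ be their filtration. Given $\cF_{i-1}$, the $i$-th triple is that of Lemma~\ref{lem:step} for $\mu_i$ and the conditional law $\nu_i=\rho(\,\cdot\,|Y_1,\ldots,Y_{i-1})$ of the $i$-th coordinate. The optimal couplings can be chosen measurably \cite[Corollary 5.22]{Vil}.

Then $X_i\sim\mu_i$ is independent of $\cF_{i-1}$, and $Y\sim\rho$. By \eqref{eq:chain}, the variables $s_i=\sqrt{2H(\nu_i|\mu_i)}$ satisfy $\sum_i\E s_i^2\le2t$. Since $Y\in A$ almost surely,
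\[
\Gamma<n\,\E[f(T(Y))-f(T(X))]\le n\,\E\,d(T(X),T(Y)).
\]
We reach a contradiction by bounding the right side by $\Gamma$. Let $c_i$ be as in Proposition~\ref{prop:coupling} for the pair $(X,Y)$. Lemma~\ref{lem:step} gives $c_i\le\E[8K_i^2s_i^2+48w_i^2s_i]$, so
\begin{equation}\label{eq:cost}
\Big(\sum_ic_i\Big)^{1/2}\le\Big(16|K|_\infty^2t+48|w|_4^2\sqrt{2t}\Big)^{1/2}\le4|K|_\infty\sqrt t+9|w|_4\,t^{1/4}.
\end{equation}

(i) By \eqref{eq:drift}, Proposition~\ref{prop:coupling} applies to $(X,Y)$ with $\Delta_i=k_is_i$. As $\sum_i\|\Delta_i\|_2\le|k|_2\sqrt{2t}$, the claim follows from \eqref{eq:cost}.

(ii) Apply Proposition~\ref{prop:coupling} to $(X,U)$ with $\Delta_i=v_is_i$. Its costs are at most $c_i$, because $d(X_i,U_i)\le d(X_i,Y_i)$. Passing from $U$ to $Y$ by the Lipschitz property, we obtain
\begin{equation}\label{eq:three}
n\,\E\,d(T(X),T(Y))\le|v|_2\sqrt{2t}+\Big(\sum_ic_i\Big)^{1/2}+\sum_i\E\,d(U_i,Y_i).
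\end{equation}
By Lemma~\ref{lem:step} and H\"older's inequality, the last sum is at most $2.3|K|_4(2t)^{3/4}\le4|w|_4t^{3/4}$. Since $t\ge1$, the bound \eqref{eq:cost} is at most $13|w|_4t^{3/4}$.

(iii) Here $c_i\le c^2D^2P(X_i\ne Y_i)\le c^2D^2\E s_i/2$, so $\sum_ic_i\le c^2D^2\sqrt{nt/2}$. The last sum in \eqref{eq:three} is at most $D\sum_i\E s_i^2/6\le Dt/3$.
\end{proof}

\begin{remark}
The constant in $|v|_2\sqrt{2t}$ is optimal, by the central limit theorem in $\R$. The last term of (iii) has the optimal order, and the optimal constant for the inductive barycenter. To see this, let $n$ be even and let $X_i$ be uniform on the canonical basis of $\R^{2n^2}$, so that $D=\sqrt2$ and $|v|_2\le1$. Let $f$ be the distance to the set of vectors $z/n$, where $z$ has integer entries and each of its two halves sums to $n/2$. If $S$ counts the observations in the first half, then $nf(T_n)=D|S-n/2|^{1/2}$. Thus $n^{3/4}f(T_n)$ converges in law to $D|G/2|^{1/2}$, with $G$ standard normal, and the means converge too. The $(1-e^{-t})$-quantile of this limit is equivalent to $D(t/2)^{1/4}$ as $t\to\infty$.
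\end{remark}

\subsection{An example: Geometric means of spiked matrices}

Equip the positive definite $p\times p$ matrices with the NPC metric $\|\log(A^{-1/2}A'A^{-1/2})\|_{\mathsf F}$; see \cite{Bha} for the matrix facts used here. Let $X=\exp(uu^\top)=I+(e-1)uu^\top$, where $u$ is a random unit vector with $\E uu^\top=I/p$. Then $D\le2$, and we claim that $v^2\le2/p$.

Differentiating $d(X,\cdot)^2$ along a geodesic shows that every linear form is an average of functions $X\mapsto\tr(V\log(AXA))$, with $A$ positive definite, $V$ symmetric and $\|V\|_{\mathsf F}=1$. Put $N=\log(AXA)-\log(A^2)$, whose trace is $\log\det X=1$. The logarithm is operator monotone and operator concave, so $N\succeq0$ and $\E N\preceq\log(1+(e-1)/p)I$. By the Cauchy--Schwarz inequality,
\[
\E\,\tr(VN)^2\le\E[\tr(N)\tr(V^2N)]\le2/p,
\]
which proves the claim. For i.i.d.\ copies of $X$, Theorem~\ref{thm:fluct} gives, with probability at least $1-\delta$,
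\[
f(T_n)\le\E f(T_n)+2\sqrt{\frac t{np}}+\frac{2t}{3n}+\frac{4t^{1/4}}{n^{3/4}}.
\]
For fixed $\delta$ and $p\ge\sqrt n$, the fluctuations are $O(n^{-3/4})$. In comparison, let $p\ge2$ be a power of $2$ and let $u$ be uniform on the union of the canonical and Hadamard bases. The values of $X$ are then $1$-separated, so some $1$-Lipschitz function of $X$ is a fair Bernoulli variable. Hence $K,\sigma\ge1/2$, and the bounds of \cite{BS1} are no better than $n^{-1/2}$.

\begin{openquestion}
Does Theorem~\ref{thm:main}(i) hold with the constant $1$ in place of $7$? Can one take $w_i=K_i$ for the empirical barycenter in Theorem~\ref{thm:fluct}?
\end{openquestion}

\section{Spaces with a positive upper curvature bound}\label{sec:cat}

Let $\kappa>0$ and let $M$ be a closed ball of radius $\varrho<\pi/(2\sqrt\kappa)$ in a complete separable $\mathrm{CAT}(\kappa)$ space. Every probability measure $\nu$ on $M$ has a unique barycenter $B(\nu)\in M$ \cite[Theorem B]{Yok}, although $F_\nu$ need not be convex. By \cite[Propositions 3.3 and 4.6]{BBS} (see also \cite{Sch}), there are $L,\alpha>0$, depending only on $\varrho\sqrt\kappa$, such that on $M$
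\begin{equation}\label{eq:cat}
|Q(p,q;x,y)|\le L\,d(p,q)d(x,y),\qquad F_\nu(z)\ge\var(\nu)+\alpha\,d(z,B(\nu))^2.
\end{equation}
In bounds obtained by bounded differences, such constants multiply the deviation term $\sqrt{t/n}$. In ours, they only affect the additive error.

\begin{theorem}
In this setting, Theorems~\ref{thm:main} and~\ref{thm:converse} and Corollary~\ref{cor:laplace} hold with the same sets $\cB(r)$, after multiplying $\bar\sigma$ and $D$ in their conclusions by $\sqrt2L/\alpha$.
\end{theorem}

\begin{proof}
Let $(X,Y)$ be a coupling of $\nu$ and $\nu'$. Adding the two variance inequalities gives
\[
\alpha\,d(B(\nu),B(\nu'))^2\le\E\,Q(B(\nu),B(\nu');X,Y).
\]
Hence $d(B(\nu),B(\nu'))\le(L/\alpha)W_1(\nu,\nu')$. In the proof of Proposition~\ref{prop:exch}, divide $m_j$ and $r_j$ by $\alpha$. By \eqref{eq:cat}, the bound for $\nu_1$ and inequality \eqref{eq:step1} then hold with $L\theta/\alpha$ in place of $\theta$. Steps 2 to 4 are unchanged, so the proposition holds with $L\theta/\alpha$.

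For $n+1$ i.i.d.\ points with law $\nu$, and with the same normalization, the variance inequality gives
\[
m_n+\E\,d(b_n,B(\nu))^2\le\var(\nu)/\alpha\le r_n-\E\,d(b_n,B(\nu))^2.
\]
Together with \eqref{eq:step1}, this proves \eqref{eq:mse} with an extra factor $2L^2/\alpha^2$. The proofs of the three statements use the geometry of $M$ only through Proposition~\ref{prop:exch} and \eqref{eq:mse}.
\end{proof}

\end{document}
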